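# BLIND DECONVOLUTION OF RANDOM SPIKES WITH GAINS IN A POROUS SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In blind spikes deconvolution, each of $N$ low-pass Fourier samples of $K$ spikes is multiplied by an unknown gain. The usual guarantees confine the gains to a low-dimensional subspace. This paper assumes instead that each gain lies near a known *porous* subset of the complex plane, such as a smooth curve, a finite alphabet or a fractal carpet, and that the phases of the gains obey a coherence condition. The spikes are random and separated, with uniform phases and comparable magnitudes, and $\mathrm{polylog}\le K\le N/\mathrm{polylog}$. We recover them from one snapshot, up to scale and shift, with error at most $\epsilon\cdot\mathrm{polylog}$ in time polynomial in $N/\epsilon$. Here $\epsilon\le K^{-1/2}/\mathrm{polylog}$ bounds the relative noise and the model mismatch, and polylog is a large fixed power of $\log(N/\epsilon)$. Up to $N/(\sqrt K\,\mathrm{polylog})$ samples may be arbitrary outliers. Conversely, at the highest spike density allowed, no estimator has this guarantee without polylogarithmic porosity at the noise scale.

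***Index Terms*—** blind spikes deconvolution, self-calibration, porous sets, spectrum estimation

## 1. INTRODUCTION

Blind spikes deconvolution asks for the delays and amplitudes of $K$ spikes when each of their $N$ lowest Fourier coefficients carries an unknown complex gain. The gains may be the spectrum of a point spread function, the symbols sent over a multipath channel, or the responses of the sensors in a linear array. There are as many gains as samples, so something must be known about them. The basic question is how little is enough.

The established answer is a known random subspace of dimension $L$. Chi's AtomicLift [1] succeeds with about $K^2L^2$ samples. Its stability under bounded noise is the subject of [2], which leaves open guarantees for outliers and for errors in the gain model. Later work reduces the count to $KL$, up to logarithmic factors [3, 4]. These guarantees allow at most $N/K$ unknown parameters in the gains, whereas a physical array has at least one per sensor.

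Unrestricted gains can be calibrated from many snapshots [5]. Particular constraints on each gain have also been studied, each by its own method. Positive gains give phase-only sensing, analyzed for Gaussian measurements in [6]. Unimodular gains give phaseless super-resolution, solved without noise from about $2K^2$ samples in [7]. Finite alphabets are exploited algebraically in [8].

In this paper we identify a geometric property, shared by these constraints, that governs robust recovery. A set is porous if every small disc contains a hole of comparable size. We consider random separated spikes of comparable magnitudes, and fixed gains whose phases satisfy a coherence condition. Theorem 1 shows that *any* known porous constraint on each gain then gives an error proportional to the noise level, for sufficiently small noise. It requires $K$ and $N/K$ to be at least polylogarithmic, loses a polylogarithmic factor in the error, and covers sparse outliers and model mismatch. The gain vector may have $N$ free real parameters, or range over a fractal of dimension close to $2N$. Theorem 2 shows that porosity is necessary, up to the exponent, at the highest density allowed. Our assumptions and those of [1–4] do not contain one another. The exponents are large, so the results are asymptotic.

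Several ingredients are borrowed. Discarding the magnitudes of the data is the phase transform of [9]. Calibrating on an isolated source is standard (see, e.g., [10]), as is alternating between sources and gains [11]. The field in Lemma 1 adapts Vitushkin's moment-matching device from rational approximation [12], and Lemma 6 iterates a matrix Khintchine inequality as in [13]. The new step is to use that field as a score function, which halves the error at every scale whatever the shape of the set.

Section 2 sets up the model. Section 3 gives the algorithm and its guarantee, Section 4 the converse, and Section 5 the proofs. Section 6 concludes.

Vectors are indexed by $n=-f_c,\dots,f_c$, with $N=2f_c+1$, and functions act on them entrywise. A bar denotes conjugation, $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. We write $e_t=(e^{-j2\pi nt})_n$, $\omega=(2\pi n/N)_n$, $\langle v\rangle=N^{-1}\sum_nv_n$, and
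$$\|v\|=\langle|v|^2\rangle^{1/2},\qquad \|v\|_*=\max_t|\langle v\bar e_t\rangle|,\qquad \|v\|_{\rm BV}=\|v\|_\infty+\sum_n|v_{n+1}-v_n|.$$
Distances between delays wrap around, and $\partial,\bar\partial$ are the Wirtinger derivatives.

## 2. BACKGROUNDS

We observe
$$y=g\,(x+w)+s,\qquad x=\sum_{k=1}^Ka_ke_{\tau_k},\tag{1}$$
where $\tau_k\in[0,1)$, the gains $g_n$ are nonzero, $w$ is noise and $s$ is a sparse vector of outliers. Thus $w$ is the noise that would remain after equalizing with the true gains. We normalize $\sum_k|a_k|^2=1$ and put $\kappa=K^{-1/2}$.

For $q=(\alpha,\theta)\in\mathbb C\times\mathbb R$ let $[q]=\alpha+j\theta\omega$. A spike train is a list $p=(p_1,\dots,p_K)$ of such pairs, and its samples are
$$X(p)=\sum_ke^{[p_k]}.$$
The truth is $p^\star_k=(\log a_k,-N\tau_k)$. The coordinates $\operatorname{Im}\alpha$ and $\theta$ have periods $2\pi$ and $N$. Adding one $q$ to every $p_k$ multiplies $X(p)$ by $e^{[q]}$, which the gains can absorb. We therefore use the error
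$$\operatorname{err}(p,p')=\min\Big(\frac1K\sum_k|p_k-p'_k-q|^2\Big)^{1/2},$$
minimized over $q$, relabelings and periods. It measures relative amplitude errors, and delay errors in units of $1/N$.

The prior knowledge is a set $\Gamma_n\subset\mathbb C\setminus\{0\}$ for each gain. Let $\Lambda_n=\{z:e^z\in\Gamma_n\}$. We call $\Gamma_n$ **$\lambda$-porous at scale $\rho$** if every point of $\mathbb C$ is within $\lambda\rho$ of a *hole*, meaning a point at distance at least $\rho$ from $\Lambda_n$.

Finite unions of points, lines, circles and smooth compact arcs are porous at all small scales with a constant $\lambda$. A compact set has this property exactly when its Assouad dimension is less than two [14]. For example, if the gain of a sensor is a known regular curve in one hidden quantity, such as its temperature, then its possible gains form a porous set.

## 3. POROUSFIT WITH BOUNDED NOISE AND SPARSE OUTLIERS

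The algorithm, which we call *PorousFit*, is given $y$, $K$, the sets $\Lambda_n$, a noise level $\epsilon$, a separation constant $C_0$ and a large parameter $M$. Let $\nu=1+\cos\omega$ and define
$$\Pi(v)=\Big(\langle\nu v\rangle,\ \frac{\operatorname{Im}\langle\nu\omega v\rangle}{\langle\nu\omega^2\rangle}\Big),\qquad \mathcal U_p(r)_k=\Pi\big(re^{-[p_k]}\big).$$
Since $\Pi([q])=q$, the map $\mathcal U_p$ converts a residual $r$ into a correction of $p$.

### 3.1. Spike localization via the phase of the data

1. Put $v=\operatorname{sgn}y$ and $f(t)=\langle v\bar e_t\rangle$ on the grid $\mathbb T=\{0,1/N,\dots,1-1/N\}$. Draw $t_0$ uniformly from $\mathcal P=\{t\in\mathbb T:|f(t)|\ge\kappa M^{-3}\}$.
2. Let $\hat\phi=\sum f(t)e_t$, summed over $t\in\mathbb T$ with $N|t-t_0|\le M^{300}$. Put $v'=\overline{\hat\phi}\,v$.
3. Let $Q(t)=\langle\nu v'\bar e_t\rangle$. For $k=1,\dots,K$, let $t_k$ maximize $|Q|$ among points at distance at least $C_0/(2N)$ from $t_1,\dots,t_{k-1}$. Set $p_k=(\log Q(t_k),-Nt_k)$.
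4. Apply $p\leftarrow p+\mathcal U_p(v'-X(p))$ a total of $\lceil M\rceil$ times. Rescale the amplitudes to unit $\ell_2$ norm and call the result $p^0$.

### 3.2. Refinement via the holes of the gain set

A porous set need not have tangents or a well-behaved nearest-point map. The following field takes their place.

**Lemma 1.** *If $\Gamma_n$ is $M$-porous at a scale $\rho\le1$, where $M\ge1$, there is a $2\pi j$-periodic function $\psi_n:\mathbb C\to\mathbb C$ such that, for a numerical constant $C$,*
$$|\nabla^i\psi_n|\le CM^3\rho^{1-i}\quad(i=0,1,2),\qquad \partial\psi_n(z)=1\ \text{ whenever }\operatorname{dist}(z,\Lambda_n)\le\rho/2 .$$

Let $\mathcal G$ be an $\epsilon$-net of $\{q:|\operatorname{Re}\alpha|\le N+1\}$ modulo periods, with $O(N^2/\epsilon^3)$ points. Start from $p=p^0$ and $d=M^{-110}$. While $d\ge M^7\epsilon$, repeat the following steps with $\rho=M^{45}d$.

5. Put $z=X(p)$. Find $\hat q\in\mathcal G$ such that $\hat\zeta_n=\log(y_n/z_n)+[\hat q]_n$ is defined and within $\rho/4$ of $\Lambda_n$ for all but $3NM^{-16}$ indices.
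6. Put $r_n=z_n|z_n|^2\psi_n(\hat\zeta_n)$ if $0<|z_n|\le M$ and $y_n\ne0$, and $r_n=0$ otherwise.
7. Replace each $p_k$ by the projection of $p_k+\mathcal U_p(r)_k$ onto the ball of radius $M^{-55}$ around $p^0_k$. Halve $d$.

The final $p$ is the output $\hat p$. The algorithm stops if a step cannot be carried out.

### 3.3. Performance guarantee

Fix $D\ge1$. We use four properties.

- *Random spike property:* The magnitudes are fixed, with $\kappa/D\le|a_k|\le D\kappa$. The phases are independent, uniform, and independent of the delays. Given $\tau_1,\dots,\tau_{k-1}$, the delay $\tau_k$ has density at most $2$. Any two delays are at least $C_0/N$ apart.
- *Porosity property:* Every $\Gamma_n$ is $M$-porous at all scales in $[\epsilon,1/M]$.
- *Fit property:* For some unknown $q^\star$ with $|\operatorname{Re}\alpha^\star|\le N$, we have $\operatorname{dist}(\log g_n+[q^\star]_n,\Lambda_n)\le\epsilon$ for all but $NM^{-16}$ indices.
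- *Coherence property:* For some unknown $m\in[1/M,1]$ and $\phi$ with $|\phi_n|=1$ and $\|\phi\|_{\rm BV}\le M$, we have $\|\operatorname{sgn}g-m\phi\|_*\le M^{-500}$.

The condition on the delays holds if they are drawn one at a time, uniformly subject to the separation. Coherence does not restrict the magnitudes $|g_n|$. It holds whenever the phase of $g$ has total variation at most $M-1$. By Hoeffding's inequality, it persists with high probability if such a $g$ is multiplied by i.i.d. factors whose signs have mean of modulus at least $1/M$. It excludes independent uniform phases.

**Theorem 1.** *For every $D$ there are constants $C_0,M_0$ with the following property. Suppose*
$$M\ge\max\{M_0,\log(N/\epsilon)\},\qquad M^{1000}\le K\le NM^{-1000},\qquad 0<\epsilon\le\kappa M^{-500}.$$
*Let $g$ and the sets $\Gamma_n$ be fixed, and assume the four properties. Let $\|w\|\le\epsilon$ and let $s$ have at most $\kappa M^{-500}N$ nonzero entries. Both $w$ and $s$ may depend on the spikes, but not on the random draw in Step 1. Then, with probability at least $1-1/M$,*
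$$\operatorname{err}(\hat p,p^\star)\le M^8\epsilon .\tag{2}$$
*Given routines that return distances to $\Lambda_n$ and its holes, PorousFit takes time polynomial in $N/\epsilon$.*

For a fixed porous set and $\epsilon=N^{-B}$ with $B\ge1/2$ fixed, one may take $M$ of order $\log N$. Any inverse polynomial accuracy is then reached in polynomial time, provided the noise and mismatch are that small. The number of samples is within a polylogarithmic factor of what known gains would require. The fit property covers two kinds of model error: all gains may be slightly off their sets, and a small fraction may be far from them.

## 4. GAIN SETS WITHOUT HOLES

**Theorem 2.** *Let $M\ge\max\{M_0,\log N\}$ and $M^{1000}\le K\le NM^{-1000}$, and assume the random spike property. Suppose every point of some disc of radius $R\le1/2$ is within $\epsilon\ge0$ of every $\Lambda_n$. Then for every estimator $\hat p$ there is a $g$ with the fit and coherence properties such that, even when $w=s=0$,*
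$$\operatorname{err}(\hat p,p^\star)\ge cR\sqrt{\frac K{N\log N}}$$
*with probability at least $1/3$. The constant $c>0$ depends only on $D$.*

Consider a common set $\Gamma_n=\Gamma$. If $\Gamma$ has an interior point, Theorem 2 gives an error floor that remains at $\epsilon=0$. If $\Gamma$ is not $\lambda$-porous at scale $\epsilon\le1/(2\lambda)$, it applies with $R=\lambda\epsilon$. Take $K=\lfloor NM^{-1000}\rfloor$ in the setting of Theorem 1. Then $M$-porosity at the scales in $[\epsilon,1/M]$ is sufficient for (2), and $M^{510}$-porosity at scale $\epsilon$ is necessary for any estimator.

## 5. PROOFS

Constants $C,c$ and those in $O(\cdot)$ depend only on $D$. We choose $C_0$ large, and then $M_0$ large. Note that $\log N\le M$, $\kappa\le M^{-500}$ and $N^{-1/2}\le\kappa M^{-500}$. Write
$$e_k=e_{\tau_k},\qquad u_k=a_ke_k,\qquad V\xi=\sum_k\xi_ke_k,\qquad V^*v=(\langle v\bar e_k\rangle)_k .$$

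We often use the large sieve [15]. If every arc of length $1/N$ contains at most $\mu$ of the points $t_i$, then the map $\xi\mapsto\sum_i\xi_ie_{t_i}$, from $\ell_2$ to the norm $\|\cdot\|$, has norm at most $C\sqrt\mu$. The same holds for its adjoint.

### 5.1. Proof of Lemma 1

Rescale so that $\rho=1$. Choose a piecewise constant map $u\mapsto o(u)$, commuting with the period, such that $o(u)$ is a hole and $|o(u)-u|\le2M$. Let $\eta$ be a smooth radial function of integral one supported in $|z|<1/2$, and let $G=\eta*\frac1{\pi\bar z}$. Then $G$ is smooth, $\partial G=\eta$, and $G(z)=1/(\pi\bar z)$ for $|z|\ge1/2$. Define, with respect to area measure,
$$\psi_n(z)=\int_{\mathbb C}\Big(G(z-u)-G(z-o(u))+\overline{(u-o(u))}\;\bar\partial G(z-o(u))\Big)du .\tag{3}$$

For $|z-u|\ge5M$ the integrand is a second-order Taylor remainder of $1/(\pi\bar z)$. There it is $O(M^2|z-u|^{-3})$, together with its first two derivatives in $z$. Elsewhere these quantities are $O(M)$. This gives the bounds.

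If $\operatorname{dist}(z,\Lambda_n)\le1/2$, then $|z-o(u)|\ge1/2$ for all $u$. Hence $\partial$ annihilates the last two terms, and $\partial\psi_n(z)=\int\eta=1$. To undo the scaling, take $\rho\psi_n(z/\rho)$. ∎

### 5.2. Properties of the spikes

Each $x_n$ is a sum of independent variables that are uniform on circles. Its characteristic function is $\prod_kJ_0(|a_k||\xi|)$, and the Bessel function satisfies $|J_0(t)|\le(1+ct^2)^{-1/4}$. Fourier inversion shows that **$x_n$ has density at most $C$**.

Let $H(z)=(|z|^2+\kappa^2)^{-1}$. Let $\mathbb E_k$ denote expectation given the first $k$ spikes.

**Lemma 2.** *With probability $1-O(M^{-2})$:*

*(a) every arc of length $t$ contains at most $C(Kt+M)$ delays;*

*(b) every arc of length $1/N$ contains at most $\mu=CKM^{-999}$ of the points $\tau_k\pm\tau_l$, $k\ne l$;*

*(c) $\|x\|_\infty\le M/3$, at most $NM^{-16}$ indices have $|x_n|<M^{-9}$, and $\langle\mathbb E_kH(x)\rangle\le M^3$ for all $k$;*

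*(d) $\|V^*v\|_2\le CM^{-6}\|v\|$ for every $v$ with at most $5NM^{-16}$ nonzero entries.*

*Proof.* Adapted variables in $[0,J]$ whose conditional means sum to at most $\Sigma$ have sum at most $2\Sigma+Jt$, except with probability $e^{-t}$. Applying this with $t=4M$ to all arcs with endpoints in $\mathbb T$ gives (a).

For (b), fix such an arc of length $2/N$. By separation, each new delay creates $O(1)$ sums or differences in the arc, with conditional mean $O(K/N)$. The total is therefore $O(K^2/N+M)$.

The first claim in (c) is Hoeffding's inequality. The density bound gives $\mathbb P(|x_n|<M^{-9})\le CM^{-18}$ and $\mathbb EH(x_n)\le CM$. The other claims follow from the inequalities of Markov and Doob.

For (d), generate the delays by rejection sampling from independent uniform points $t_i$, with acceptance rate $1/2$. Except with probability $e^{-cK}$, they lie among the first $N'=\lceil CNM^{-12}\rceil$ points. By [16, Theorem 12.31], if $N'\ge CS\log^4N$, then with probability at least $1-N^{-\log^3N}$ every $N'\times S$ submatrix of $(e^{j2\pi nt_i})$ has squared norm at most $2N'$. Take $S=\lfloor5NM^{-16}\rfloor$. ∎

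For a list $\xi$ of parameters put $|\xi|_\infty=\max_k|\xi_k|$ and $|\xi|_2=(\sum_k|a_k|^2|\xi_k|^2)^{1/2}$.

**Lemma 3.** *There is $c_0>0$ such that the following holds. Let $|p-p^\star|_\infty,|p'-p^\star|_\infty\le\delta\le c_0$, and put $\xi=p'-p$ and $h=X(p')-X(p)$. Then, for every $r$,*
$$|\mathcal U_p(h)-\xi|_i\le\tfrac1{10}|\xi|_i\qquad(i=2,\infty),\tag{4}$$
$$|\mathcal U_p(r)|_\infty\le C\|r\|_*/\kappa,\qquad|\mathcal U_p(r)|_2\le C\|r\|,\tag{5}$$
$$|\mathcal U_p(r)-\mathcal U_{p^\star}(r)|_2\le C\delta\|r\|,\qquad\Big\|h-\sum_ku_k[\xi_k]\Big\|\le C\delta|\xi|_2 .\tag{6}$$

*Proof.* The function $1+\cos$ has double zeros at $\pm\pi$. Summing by parts twice gives
$$|\langle\nu\varphi(\omega)e_t\rangle|\le C\|\varphi\|_{C^2[-\pi,\pi]}(1+N|t|)^{-2}.\tag{7}$$
We have $he^{-[p_k]}=\sum_le^{[p_l-p_k]}(e^{[\xi_l]}-1)$. Under $\Pi$, the term $l=k$ gives $\xi_k+O(|\xi_k|^2)$. Each other term gives $O(|\xi_l|(N|\tau_k-\tau_l|)^{-2})$. These weights have row and column sums $O(C_0^{-2})$, so Schur's test gives (4).

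By (7), the expansions of $\nu$ and $\nu\omega$ in the orthonormal basis $\{e_t:t\in\mathbb T\}$ have bounded $\ell_1$ norm. This gives the first part of (5). The second is the large sieve.

The Taylor coefficients of $e^{\pm[p_k-p_k^\star]}-1$ in $\omega$ are at most $C\delta/i!$. Applying the large sieve to each power of $\omega$ gives the first part of (6). The same argument gives the second, since
$$h-\sum_ku_k[\xi_k]=\int_0^1\sum_ku_k[\xi_k]\big(e^{[p_k+t\xi_k-p_k^\star]}-1\big)dt .\qquad∎$$

### 5.3. Accuracy of the localization step

**Lemma 4.** *There is a number $\gamma\in[1/3,C]$ such that, with probability $1-O(M^{-2})$,*
$$\|\operatorname{sgn}y-\gamma m\phi x\|_*\le\kappa M^{-490}.$$

*Proof.* Put $\sigma=\operatorname{sgn}g$ and $F(z)=zH(z)^{1/2}$. Then $|\nabla F|\le CH^{1/2}$, $|\nabla^2F|\le CH$ and $\frac12H^{1/2}\le\partial F\le H^{1/2}$. Let $\gamma=\mathbb E\,\partial F(x_n)$. It lies in $[1/3,C]$ by Jensen's inequality and the density bound. Rotation invariance gives $\mathbb E\,\bar\partial F(x_n)=0$. Note that $H$ changes by a bounded factor when its argument moves by $O(\kappa)$.

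*A martingale bound.* Take a smooth function $\Phi$ and a fixed $b$ with $\|b\|_\infty\le2$. Put
$$\delta_k=(\mathbb E_k-\mathbb E_{k-1})\Phi(x),\qquad Y_k=\langle b\,\delta_k\bar e_t\rangle .$$
Given the earlier spikes, the $n$th entry of $\delta_k$ is a mean-zero function of the $n$th entry of $u_k$. If $\tau_k$ were uniform, the entries of $u_k$ would be pairwise independent. Its density is at most $2$, so
$$\mathbb E_{k-1}|Y_k|^2\le\frac8N\langle\mathbb E_{k-1}|\delta_k|^2\rangle .\tag{8}$$

Suppose $|Y_k|\le J$ and $\sum_k\mathbb E_{k-1}|Y_k|^2\le\Sigma$. Freedman's inequality [17] bounds all partial sums by $M\sqrt\Sigma+M^2J$, except with probability $4e^{-cM^2}$. By Bernstein's inequality for trigonometric polynomials, $4N$ equally spaced values of $t$ determine $\|\cdot\|_*$ within a factor of two. Hence
$$\max_k\|b(\mathbb E_k-\mathbb E)\Phi(x)\|_*\le2(M\sqrt\Sigma+M^2J)\tag{9}$$
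except with probability $e^{-cM^2}$. We always stop the martingale once $\langle\mathbb E_kH(x)\rangle>M^3$. On the event of Lemma 2 this has no effect.

*First application.* Take $b=\sigma$ and $\Phi=\partial F$ or $\bar\partial F$. Then $|\delta_k|\le C\kappa\,\mathbb E_{k-1}H(x)$. By (8) and $H\le K$, we may take $J=C\kappa M^3$ and $\Sigma=CM^3K/N$. Thus, for all $k$,
$$\|\sigma(\mathbb E_k\partial F(x)-\gamma)\|_*+\|\sigma\,\mathbb E_k\bar\partial F(x)\|_*\le CM^{-495}.\tag{10}$$

*Second application.* Take $b=\sigma$ and $\Phi(z)=F(z)-\gamma z$, and also stop once (10) fails. Taylor expansion in $u_k$ gives
$$\delta_k=u_k(\mathbb E_{k-1}\partial F(x)-\gamma)+\bar u_k\,\mathbb E_{k-1}\bar\partial F(x)+O(\kappa^2\,\mathbb E_{k-1}H(x)).$$
So we may take $J=C\kappa M^{-495}$. Also $|\delta_k|\le C\kappa(1+\mathbb E_{k-1}H(x)^{1/2})$, so we may take $\Sigma=CM^3/N$. Then (9) gives $\|\sigma(F(x)-\gamma x)\|_*\le C\kappa M^{-493}$.

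*Third application.* Take $b=\sigma-m\phi$ and $\Phi(z)=z$. Coherence allows $J=C\kappa M^{-500}$ and $\Sigma=C/N$. Hence $\|(\sigma-m\phi)x\|_*\le C\kappa M^{-498}$.

Finally, away from the outliers,
$$|\operatorname{sgn}y-\sigma F(x)|\le C|w|H(x)^{1/2}+C\kappa^2H(x),$$
as one sees by treating $|x_n|\ge\kappa$ and $|x_n|<\kappa$ separately. The right side has mean at most $C\epsilon M^{3/2}+C\kappa^2M^3$. The outliers add at most $2\kappa M^{-500}$. Summing these bounds proves the lemma. ∎

**Lemma 5.** *With probability $1-O(M^{-2})$, after relabeling and a choice of periods, $|p^0-p^\star-q_0|_\infty\le M^{-110}$ for some $q_0$ with $\operatorname{Re}\alpha_0=0$.*

*Proof.* Work on the events of Lemmas 2 and 4. Summation by parts gives $|\langle b\bar e_t\rangle|\le C\|b\|_{\rm BV}/(1+N|t|)$ for any $b$. Sum this over dyadic shells using Lemma 2(a). For $1\le R\le N/K$ we obtain
$$\sum_{k:\,N|t-\tau_k|\ge R}|\langle b\,u_k\bar e_t\rangle|\le C\kappa M\|b\|_{\rm BV}/R .\tag{11}$$
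With $R=N/K$ only $O(M)$ spikes are left out, so
$$\|bx\|_*\le C\kappa M\big(\|b\|_*+\|b\|_{\rm BV}K/N\big).\tag{12}$$
In particular, Lemma 4 gives $\|v\|_*\le C\kappa M$.

*Step 1.* Let $S(t)=\langle\phi\bar e_t\rangle$. Then $|S(t)|\le CM/(1+N|t|)$ and $\sum_{t\in\mathbb T}|S(t-\tau_k)|^2=1$. Hence $|S(t-\tau_k)|\ge c/M$ at some grid point within $CM^2/N$ of $\tau_k$.

Call a spike isolated if no other lies within $2M^{500}/N$. By Lemma 2(b), all but $CKM^{-499}$ spikes are isolated. Within $M^{500}/N$ of an isolated spike, Lemma 4 and (11) give
$$f(t)=\gamma ma_kS(t-\tau_k)+O(\kappa M^{-490}).\tag{13}$$
So each isolated spike contributes a point to $\mathcal P$, and $|\mathcal P|\ge K/2$. By (11), every point of $\mathcal P$ is within $M^6/N$ of a spike. Except with probability $CM^{-493}$, the point $t_0$ is therefore within $M^6/N$ of an isolated spike, say the $k$th.

*Step 2.* Let $\tilde\phi=\sum S(t-\tau_k)e_{t-\tau_k}$, summed over the window of Step 2. Its coefficients have $\ell_1$ norm $O(M^2)$, and
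$$\|\tilde\phi-\phi\|\le CM^{-149},\qquad\|\tilde\phi\|_{\rm BV}\le CM^{600}.$$
By (13), $\hat\phi-\gamma mu_k\tilde\phi$ has coefficients of $\ell_1$ norm $O(\kappa M^{-190})$. Multiplication by any $e_t$ preserves $\|\cdot\|_*$, so
$$\big\|v'-\gamma^2m^2\bar u_k\overline{\tilde\phi}\phi x\big\|_*\le C\kappa^2M^{-189}.$$
Now apply (12) to $b=\overline{\tilde\phi}\phi-1$. This gives $v'=\gamma^2m^2\bar u_k(x+\tilde w)$ with $\|\tilde w\|_*\le C\kappa M^{-148}$. The prefactor has the form $e^{[q]}$, and it only translates the parameters found in Steps 3 and 4. We may thus assume $v'=x+\tilde w$.

*Steps 3 and 4.* The kernel $\mathcal K(t)=\langle\nu\bar e_t\rangle$ satisfies (7), $\mathcal K(0)=1$ and $|\mathcal K(t)|\le1-c\min(1,N^2t^2)$. If $\tau_l$ is the delay nearest to $t$, then
$$Q(t)=a_l\mathcal K(t-\tau_l)+O(\kappa C_0^{-2}).$$
Suppose the earlier picks lie within $1/N$ of distinct delays. Every remaining delay is then admissible. At admissible points nearest to a delay already found, $|Q|=O(\kappa C_0^{-2})$. So the next maximizer is nearest to a new delay $\tau_l$, and comparison with $Q(\tau_l)$ puts it within $C/(C_0N)$ of $\tau_l$.

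By induction, Step 3 gives $|p-p^\star|_\infty\le C/C_0\le c_0$. By (4) and (5), the iteration in Step 4 reduces this to $CM^{-148}$. The rescaling removes the real part of the translation to the same accuracy. ∎

### 5.4. Fixed multipliers move only the scale and shift

Let $P$ be the orthogonal projection of $\mathbb C^K$ onto the complement of $a=(a_k)$. For a vector $b$ define the matrices
$$A_{kl}=\langle b(|x|^2-1)\bar e_ke_l\rangle,\qquad B_{kl}=\langle b\,x^2\bar e_k\bar e_l\rangle .$$

**Lemma 6.** *Fix separated delays satisfying Lemma 2(b), and fix $b$ with $\|b\|_\infty\le1$. With probability at least $1-e^{-cM^2}$ over the phases,*
$$\|PV^*(bx)\|_2+\|PA\|_{\rm op}+\|PB\|_{\rm op}\le CM^{-497}.$$

*Proof.* Multiplying the amplitudes by independent signs $\varepsilon_i$ does not change their law. We use two facts about such signs.

- For $d_1\times d_2$ matrices $T_i$, let $\varsigma$ be the larger of the norms of their block row and block column. Then $\|\sum\varepsilon_iT_i\|_{\rm op}\le M\varsigma$, except with probability $(d_1+d_2)e^{-M^2/2}$ [18].
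- If $\varepsilon'$ is an independent copy of $\varepsilon$, then $\mathbb P(\|\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}T_{ii'}\|_{\rm op}>Ct)\le C\,\mathbb P(\|\sum_{i\ne i'}\varepsilon_i\varepsilon'_{i'}T_{ii'}\|_{\rm op}>t)$ [19].

We have $V^*(bx)_k=\langle b\rangle a_k+\sum_{l\ne k}a_l\langle be_l\bar e_k\rangle$. The large sieve gives $\sum_{k\ne l}|a_l\langle be_l\bar e_k\rangle|^2\le C\mu/K$. By the first fact, $\|PV^*(bx)\|_2\le CM^{-498}$.

Next expand $|x|^2-1=\sum_{i\ne i'}u_i\bar u_{i'}$ and $x^2=\sum_{i,i'}u_iu_{i'}$. Let $\tilde A,\tilde B$ keep only the terms with $i\ne i'$ and $i,i'\notin\{k,l\}$. Use the second fact, and then the first fact twice. This bounds each of $\tilde A,\tilde B$ by $CM^2$ times the largest norm of four matrices. These arrange its coefficients with rows indexed by $k$ and a subset of $\{i,i'\}$, and columns indexed by $l$ and the rest.

First require distinctness only among the row indices and among the column indices. Up to amplitude factors of total size $O(\kappa^2)$, each matrix then equals $U_1^*\operatorname{diag}(b)U_2$. The columns of $U_1$ and $U_2$ are vectors $e_t$, where $t$ is a signed sum of one, two or three distinct delays. An arc of length $1/N$ contains at most $1$, $\mu$ or $K\mu$ such sums, respectively. By the large sieve the norm is at most
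$$C\kappa^2\max\{\mu,\sqrt{K\mu}\}\le CM^{-499}.$$
Requiring a row index to differ from a column index subtracts a block-diagonal part, so it at most doubles the norm. Hence $\tilde A$ and $\tilde B$ have norm $O(M^{-497})$.

For $k\ne l$, the terms left out of $|x|^2-1$ and $x^2$ are, respectively,
$$2\operatorname{Re}(\bar xu_k+\bar xu_l-u_k\bar u_l)-2|a_k|^2-2|a_l|^2,$$
$$\sum_iu_i^2+2x(u_k+u_l)-2u_ku_l-2u_k^2-2u_l^2 .$$
By Hoeffding's inequality we may assume $\|x\|_\infty\le M$ and $\|\sum_iu_i^2\|_\infty\le C\kappa M$. For $k=l$ the same formulas then hold up to $O(\kappa M)$, which contributes a diagonal matrix of that norm. The displayed terms fall into three groups.

- The terms $\bar xu_k$, $u_k\bar u_l$, $xu_k$ and $u_ku_l$ give matrices whose columns are multiples of $a$. These are removed by $P$.
- The terms $x\bar u_l$ and $xu_l$ give $V^*(bx)\bar a^T$ and $V^*(bx)a^T$. After $P$, these have norm $O(M^{-498})$.
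- Every other term gives a matrix of norm $O(\kappa M)$, by the large sieve for the points $\tau_k$, $-\tau_k$ or $2\tau_k$. ∎

### 5.5. Proof of Theorem 1

Fix an $\epsilon$-net $\mathcal G'$ of $\{q:|\operatorname{Re}\alpha|\le N+2\}$ modulo periods, with $e^{O(M)}$ points. For each level $d$ and each $q'\in\mathcal G'$ put
$$\zeta_n=\log g_n+[q']_n,\qquad\psi^0_n=\psi_n(\zeta_n),\qquad\beta_n=\bar\partial\psi_n(\zeta_n).\tag{14}$$
Then $|\psi_n^0|\le CM^{48}d$ and $|\beta_n|\le CM^3$. **These vectors do not depend on the spikes.** Apply Lemma 6 to the normalized versions of $\nu\omega^i$, $\nu\omega^i\psi^0$ and $\nu\omega^i\beta$ for $i=0,1,2$. There are $e^{O(M)}$ of them. With probability at least $1-1/M$, all these bounds hold together with Lemmas 2 and 5. The rest of the proof is deterministic.

Subtracting $q_0$ from $p$, $p^0$ and $\mathcal G$ changes neither $\hat\zeta$ nor $\mathcal U_p(r)$. So we may assume $q_0=0$. We show by induction that at level $d$ there is a $q$ with
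$$|q|\le M^{52}(M^{-110}-d),\qquad|\xi|_2\le d,\quad\text{where }\xi=p^\star+q-p .\tag{15}$$
At the first level this holds with $q=0$. Assume (15), and put
$$x'=e^{[q]}x,\qquad w'=e^{[q]}w,\qquad h=x'-z,\qquad h^0=\sum_ku_k[\xi_k].$$
The projection in Step 7 keeps $|p-p^\star|_\infty\le2M^{-55}$. By (6) and the large sieve, $\|h-h^0\|\le CM^{-55}d$ and $\|h\|\le Cd$.

*Step 5 succeeds.* Call $n$ regular if $s_n=0$, $|x_n|\ge M^{-9}$ and $|h_n|+|w_n|\le M^9d$. By Lemma 2(c) and Chebyshev's inequality, at most $2NM^{-16}$ indices are irregular. Away from the outliers, wherever the logarithms are defined,
$$\log(y/z)=\log g-[q]+\log\frac{x'+w'}z\pmod{2\pi j}.$$
At regular indices,
$$\log\frac{x'+w'}z=\frac{h+w'}{x'}+O(M^{36}d^2)=O(M^{18}d).\tag{16}$$
By the fit property, the point of $\mathcal G$ nearest to $q+q^\star$ passes the test.

The algorithm may select a quite different $\hat q$. Whichever it selects, choose $q'\in\mathcal G'$ within $\epsilon$ of $\hat q-q$ and use (14). Away from the outliers,
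$$\hat\zeta=\zeta+\log\frac{x'+w'}z+O(\epsilon)\pmod{2\pi j}.\tag{17}$$
Let $E$ be the set of indices that are irregular or fail the test. Then $|E|\le5NM^{-16}$.

*Linearizing Step 6.* Define $\mathcal E$ by
$$r=x'|x'|^2\psi^0+|x'|^2h+\beta x'^2\bar h+\mathcal E .\tag{18}$$
We bound $\mathcal E_n$ in three cases, using $|x'_n|\le M/2$ and $\epsilon\le M^{-7}d$.

(i) Let $n\notin E$. By (16) and (17), $\operatorname{dist}(\zeta_n,\Lambda_n)\le\rho/2$, so $\partial\psi_n(\zeta_n)=1$. With $\Delta=\hat\zeta_n-\zeta_n=O(M^{18}d)$, Lemma 1 gives
$$\psi_n(\hat\zeta_n)=\psi^0_n+\Delta+\beta_n\bar\Delta+O(M^{39}d^2/\rho).$$
Multiply by $x'_n|x'_n|^2$ and insert (16) and (17). Replacing this factor by $z_n|z_n|^2$ costs $O(M^5\rho|h_n|)$. The result is
$$|\mathcal E_n|\le CM^5|w_n|+Cd/M .$$

(ii) Let $n\in E$ and $s_n=0$. If $0<|z_n|\le M$ and $y_n\ne0$, then
$$|\psi_n(\hat\zeta_n)-\psi_n^0|\le CM^3\big(|h_n+w'_n|/|z_n|+\epsilon\big).$$
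This follows from the gradient bound when $|h_n+w'_n|\le|z_n|/2$, and from the bound on $|\psi_n|$ otherwise. In the remaining cases $r_n=0$ and $|x'_n|\le|h_n|+|w'_n|$. Either way,
$$|\mathcal E_n|\le CM^5(|h_n|+|w_n|)+Cd/M .$$

(iii) Let $s_n\ne0$. Then $|\mathcal E_n|\le CM^{51}d+CM^5|h_n|$, and at most $NM^{-1000}$ indices are of this kind.

Thus $\mathcal E$ is the sum of a vector of norm $O(d/M)$ and a vector of norm $O(M^5d)$ supported on $E$. By Lemma 2(d),
$$\|V^*(\nu\omega^i\mathcal E)\|_2\le Cd/M\qquad(i=0,1).\tag{19}$$

*Step 7 contracts.* Replacing $x'$ by $x$ and $h$ by $h^0$ in (18) shows that, up to a vector of norm $O(d/M)$,
$$r-h=\psi^0x+\psi^0(|x|^2-1)Va+(|x|^2-1)h^0+\beta x^2\overline{h^0}+\mathcal E .$$
Here $h^0=V\xi'+\omega V\xi''$ with $\|\xi'\|_2,\|\xi''\|_2\le d$. Lemma 6 applies to the first four terms and (19) to the last. Therefore
$$\|PV^*(\nu\omega^i(r-h))\|_2\le Cd/M\qquad(i=0,1).$$

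The map $\mathcal U_{p^\star}$ divides the $k$th entry of $V^*(\nu\omega^i(r-h))$ by $a_k$. So the component along $a$ produces a correction $\tilde q$ that is the same for all spikes, and $|\mathcal U_{p^\star}(r-h)-\tilde q|_2\le Cd/M$. Since $\|r-h\|\le CM^{51}d$, we have $|\tilde q|\le M^{52}d/2$. By (6), replacing $\mathcal U_{p^\star}$ by $\mathcal U_p$ costs $O(M^{-4}d)$. Combining this with (4) gives
$$\big|p+\mathcal U_p(r)-(p^\star+q+\tilde q)\big|_2\le d/10+Cd/M\le d/2 .$$
Each $p^\star_k+q+\tilde q$ lies in the ball used in Step 7, so projecting does not increase this distance. This proves (15) at level $d/2$. At termination $d<M^7\epsilon$, and hence $\operatorname{err}(\hat p,p^\star)\le DM^7\epsilon\le M^8\epsilon$.

*Running time.* There are $O(M)$ levels, each with $O(N^2/\epsilon^3)$ candidates in Step 5. Step 3 may be carried out on a grid of spacing $N^{-2}$, since the change in $Q$ is absorbed by the error terms in Lemma 5. An error of $M^{-4}d$ in $\psi_n$ is absorbed by $\mathcal E$. Truncating (3) and using quadrature reaches this accuracy with $\mathrm{poly}(M)$ operations. ∎

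### 5.6. Proof of Theorem 2

We use Assouad's method [20]. Draw the $\log g_n$ independently from a density $\varphi^2$, where $\varphi$ is smooth, supported in the disc, and $\|\nabla\varphi\|_{L^2}\le C/R$. The fit property holds. By Hoeffding's inequality, coherence holds with constant $\phi$ and $m\ge\cos(1/2)$, with probability $1-o(1)$ as $M\to\infty$.

Put $t=c_1R\sqrt{K/(N\log N)}$. Generate the phases as $\arg a_k=\vartheta_k+t\chi_k$, where the $\vartheta_k$ are uniform and $\chi$ is uniform on $\{0,1\}^K$. Reveal $\vartheta$ and the delays, and write $p(\chi)$ for the resulting parameters.

Flipping one bit of $\chi$ changes each $x_n$ by at most $\delta=D\kappa t$. The observation $\log y_n$ is $\log g_n$ shifted by $\log x_n$. So the squared Hellinger distance between the two laws of $y$ is at most
$$C\sum_n\min\{1,\delta^2/(R|x_n|)^2\}.$$
By the density bound, its mean is at most $CN(\delta/R)^2\log(R/\delta)$. For small $c_1$, the mean total variation distance is thus at most $1/50$. Every estimate of $\chi$ therefore has at least $0.49K$ wrong bits in expectation.

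Given $\hat p$, let $\hat\chi$ minimize $\operatorname{err}(\hat p,p(\hat\chi))$. Suppose $\operatorname{err}(\hat p,p(\chi))\le t/100$. Then $\operatorname{err}(p(\hat\chi),p(\chi))\le t/50$. So at least $0.99K$ matched spikes agree within $t/5$ after a common translation.

On the event of Lemma 2(b), this translation moves the delays by at most $1/N$. Otherwise $0.99K$ nonzero differences of delays would lie in one arc of length $1/N$. By separation, each of these spikes is then matched to itself. Hence $\hat\chi_k-\chi_k$ takes a single value on them. That value is zero unless $\chi$ is constant on $0.99K$ indices, which has probability $o(1)$.

Outside events of probability $o(1)$, an error of at most $t/100$ thus leaves at most $K/100$ wrong bits. It follows that the error exceeds $t/100$ with probability at least $0.48-o(1)$. Some coherent $g$ in the support of the prior therefore has failure probability at least $1/3$. ∎

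## 6. CONCLUSIONS

For random separated spikes and gains with coherent phases, a porous constraint on each gain can replace the subspace model. In the parameter range of Theorem 1, the sample size is nearly linear in the number of spikes, and the error is proportional to the noise and mismatch up to a polylogarithmic factor, even with sparse outliers. A gain set without holes rules out such a bound. It remains open to bring the exponents down to a practical size, to remove the coherence property, and to treat real amplitudes or a bounded number of spikes.
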